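# A SHORT PROOF OF THE CONVERGENCE OF OPTIMAL COMPUTING BUDGET ALLOCATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Gao (2021) stated convergence theorems for two optimal computing budget allocation (OCBA) algorithms, for independent normal outputs with known variances and distinct means. We give a short, self-contained proof, after correcting a misprint in the second algorithm. A deterministic comparison shows that the allocation converges whenever the sample means converge to any vector with a unique maximum. Consistency, the limiting allocation and the growth rate of the cumulative regret follow at once. So do the stated almost sure rates for the probability of false selection and the expected opportunity cost, when these criteria are evaluated at the realized sample sizes. We show by example that those two rates are false for the unconditional criteria. The same comparison gives the sample-path rates of two variants designed for regret.

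## 1 INTRODUCTION

When several system designs can be compared only by simulation, one must decide how to divide a limited number of replications among them. This is the subject of ranking and selection (R&S). Its main approaches are indifference-zone procedures (Kim and Nelson 2001), value-of-information procedures (Chick and Inoue 2001) and OCBA (Chen et al. 2000).

OCBA describes a good allocation by a system of equations. Chen et al. (2000) obtained one such system from an approximation, and Glynn and Juneja (2004) obtained another from large deviations. Each leads to a sequential algorithm: OCBA-1 (Chen and Lee 2011) and OCBA-2 (Gao et al. 2017). Li and Gao (2021) stated that both algorithms are consistent and reach their target allocations. They also gave rates for the probability of false selection (PFS), the expected opportunity cost (EOC) and the cumulative regret (CR). Their proofs are in an extended version (Li and Gao 2022), which uses a lemma on convergent subsequences of the allocation.

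The difficult case is OCBA-2, which never computes its target. Analyses of rules of this type usually proceed in stages. They show that every design is sampled infinitely often, that the sample sizes have the same order, and that each group of optimality equations holds in the limit (Chen and Ryzhov 2019; Chen and Ryzhov 2023; Du et al. 2025). Bandyopadhyay et al. (2024) add forced exploration and compare the algorithm with a fluid limit. Several of these papers cover more distributions or give quantitative bounds, which we do not attempt.

Our proof builds on known ideas. The principle that an oversampled design stops receiving samples underlies the analyses of Garivier and Kaufmann (2016), Qin et al. (2017) and Russo (2020). The closest argument we know is that of You et al. (2023) and Qin and You (2023) for top-two Thompson sampling. They prove sufficient exploration, then an asymptotic balance equation, and then use that equation to compare sample-size ratios with the optimal ratios. We borrow this last comparison.

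Two observations let us drop the stages that precede it. First, whenever OCBA-2 samples a design other than the current leader, its own test supplies the inequality that the comparison needs. Second, the comparison does not require the sample means to converge to the true means. It works for whatever limit they have, so exploration and consistency become consequences.

The contributions are as follows, all for normal outputs with known variances and distinct means.

- We prove Theorems 1 and 2 of Li and Gao (2021), with PFS and EOC evaluated at the realized sample sizes. The only probabilistic results used are the strong law, bounded convergence and the normal tail estimate.
- We obtain the sample-path rates of their two regret-oriented algorithms from the same argument.
- We show that the unconditional versions of the exponential PFS and EOC rates, and of the logarithmic regret rate, are false in general.

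Section 2 defines the algorithms and criteria. Section 3 contains the theorems and proofs, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 PROBLEM STATEMENT

### 2.1 Optimality Conditions

There are $k\ge2$ designs. The outputs $L_{i,j}$, $j=1,2,\dots$, of design $i$ are normal with mean $\theta_i$ and known variance $\lambda_i^2>0$, and all outputs are independent. As in Li and Gao (2021), the means are pairwise distinct. We write $b=\arg\max_i\theta_i$ and $\delta_i=\theta_b-\theta_i$.

We need the optimality conditions at a general vector $m\in\mathbb R^k$ whose maximum is attained at a single index $c$. Put $d_i=m_c-m_i$. The conditions of Chen et al. (2000) are

$$\frac{\alpha_c^2}{\lambda_c^2}=\sum_{i\ne c}\frac{\alpha_i^2}{\lambda_i^2},\qquad \frac{\alpha_id_i^2}{\lambda_i^2}\ \text{ is the same for all } i\ne c. \tag{1}$$

Those of Glynn and Juneja (2004) are

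$$\frac{\alpha_c^2}{\lambda_c^2}=\sum_{i\ne c}\frac{\alpha_i^2}{\lambda_i^2},\qquad \frac{d_i^2}{\lambda_i^2/\alpha_i+\lambda_c^2/\alpha_c}\ \text{ is the same for all } i\ne c. \tag{2}$$

Each system has exactly one solution with positive entries summing to one. For (1), the solution $\alpha^*(m)$ is proportional to $\lambda_i^2/d_i^2$ at $i\ne c$ and to $\lambda_c(\sum_{i\ne c}\lambda_i^2/d_i^4)^{1/2}$ at $c$. It is continuous in $m$.

For (2), define for $r=(r_i)_{i\ne c}$ and $x>0$

$$\|r\|=\lambda_c\Big(\sum_{i\ne c}\frac{r_i^2}{\lambda_i^2}\Big)^{1/2},\qquad g_i(x)=\frac{d_i^2}{\lambda_i^2/x+\lambda_c^2}.$$

Each $g_i$ is strictly increasing. In terms of the ratios $\rho_i=\alpha_i/\alpha_c$, system (2) reads

$$\|\rho\|=1,\qquad g_i(\rho_i)=\gamma\quad(i\ne c) \tag{3}$$

for some $\gamma$. The second part gives $\rho_i=\lambda_i^2/(d_i^2/\gamma-\lambda_c^2)$ with $0<\gamma<\min_{i\neq c} d_i^2/\lambda_c^2$. Over this interval $\|\rho\|$ increases strictly and continuously from $0$ to $\infty$. Hence (2) has a unique solution, which we call $\alpha^{**}(m)$.

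We abbreviate $\alpha^*=\alpha^*(\theta)$ and $\alpha^{**}=\alpha^{**}(\theta)$.

### 2.2 Algorithm Description

Each design first receives $n_0\ge1$ replications, and each iteration adds one more. After $t$ iterations, design $i$ has $N_{i,t}$ replications and sample mean $\bar\theta_{i,t}$, so that $\sum_iN_{i,t}=t+kn_0$. Put $\alpha_{i,t}=N_{i,t}/t$ and $\bar b_t=\arg\max_i\bar\theta_{i,t}$. The next design $I_{t+1}$ is chosen as follows, with ties broken by any fixed rule.

**OCBA-1 algorithm.** Choose the design $i$ with the largest score
$$\alpha_i^*(\bar\theta_t)\,(t+kn_0+1)-N_{i,t}.$$

**OCBA-2 algorithm.** If $(N_{\bar b_t,t}/\lambda_{\bar b_t})^2<\sum_{i\ne\bar b_t}(N_{i,t}/\lambda_i)^2$, choose $\bar b_t$. Otherwise choose the design $i\ne\bar b_t$ with the smallest index
$$\frac{(\bar\theta_{\bar b_t,t}-\bar\theta_{i,t})^2}{\lambda_i^2/N_{i,t}+\lambda_{\bar b_t}^2/N_{\bar b_t,t}}.$$

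Li and Gao (2021) print "arg max" in the last step. This misprint is corrected to "arg min" in Li and Gao (2022).

### 2.3 Performance Criteria

For sample sizes $\mathbf n=(n_1,\dots,n_k)$, let $X_i\sim\mathcal N(\theta_i,\lambda_i^2/n_i)$ be independent and let $J=\arg\max_iX_i$. The objectives that OCBA optimizes are

$$\mathrm{PFS}(\mathbf n)=\mathbb P(J\ne b),\qquad \mathrm{EOC}(\mathbf n)=\mathbb E[\delta_J].$$

Evaluating them at the realized sample sizes $N_t=(N_{1,t},\dots,N_{k,t})$ gives the random variables

$$\mathrm{PFS}_t=\mathrm{PFS}(N_t),\qquad \mathrm{EOC}_t=\mathrm{EOC}(N_t).$$

The realized regret and its expectation are

$$R_t=\sum_{s=1}^t\delta_{I_s}=\sum_{i\ne b}\delta_i(N_{i,t}-n_0),\qquad \mathrm{CR}_t=\mathbb E[R_t].$$

The choice of definition matters. Li and Gao (2021) introduce the selection criteria as functions of the sample sizes and state their rates "almost surely", which agrees with our definition. Their Section 2.3, however, displays the unconditional quantities $\mathbb P(\bar b_t\ne b)$ and $\mathbb E[\delta_{\bar b_t}]$. We do not prove the exponential rates for those quantities, because they are false in general (Example 1).

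## 3 MAIN RESULTS

**Definition 1.** For positive sequences, $p_t\sim q_t$ means $p_t/q_t\to1$, and $p_t\doteq q_t$ means $t^{-1}\log(p_t/q_t)\to0$.

For a vector $\mathbf n$ with positive entries, let

$$G(\mathbf n)=\min_{i\ne b}\frac{\delta_i^2}{\lambda_i^2/n_i+\lambda_b^2/n_b},$$

and put $\beta^*=G(\alpha^*)$ and $\beta^{**}=G(\alpha^{**})$. The assumptions and definitions of Section 2 apply throughout.

**Theorem 1.** Under OCBA-1, almost surely:

- $\bar b_t=b$ for all large $t$;
- $\alpha_{i,t}\to\alpha_i^*$ for every $i$;
- $\mathrm{PFS}_t\doteq e^{-\beta^*t/2}$ and $\mathrm{EOC}_t\doteq e^{-\beta^*t/2}$;
- $R_t\sim\mathrm{CR}_t\sim t\sum_{i\ne b}\delta_i\alpha_i^*$.

**Theorem 2.** Under OCBA-2, the same statements hold with $\alpha^{**}$ and $\beta^{**}$ in place of $\alpha^*$ and $\beta^*$.

### 3.1 A Deterministic Comparison

**Lemma 1.** Let $v_t$ be nondecreasing and let $u_{t+1}\le u_t+1$. Suppose that, for all large $t$, $u_{t+1}>u_t$ only if $u_t\le v_t$. Then $u_t-v_t$ is bounded above.

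*Proof.* For large $t$ we have $u_{t+1}-v_{t+1}\le\max\{u_t-v_t,\,1\}$. ∎

**Proposition 1.** Let $m_t\to m$ in $\mathbb R^k$, where $m$ and each $m_t$ have a unique largest coordinate. Run either algorithm with $m_t$ in place of $\bar\theta_t$. Then $N_t/t\to\alpha^*(m)$ under OCBA-1, and $N_t/t\to\alpha^{**}(m)$ under OCBA-2.

*Proof.* Let $\alpha$ be the claimed limit and $c=\arg\max_im_i$. For large $t$, the index $c$ also maximizes $m_t$. Fix $\varepsilon>0$.

*OCBA-1.* The scores sum to one, so the chosen design has a positive score. Since $\alpha^*(m_t)\to\alpha$, for large $t$ design $i$ is chosen only if $N_{i,t}\le(\alpha_i+\varepsilon)t$. As $\varepsilon$ is arbitrary, Lemma 1 gives $\limsup N_{i,t}/t\le\alpha_i$ for every $i$. Since $\sum_iN_{i,t}/t\to1=\sum_i\alpha_i$, it follows that $N_t/t\to\alpha$.

*OCBA-2.* For $i\ne c$, put $r_{i,t}=N_{i,t}/N_{c,t}$, and let $g_{i,t}$ be the function $g_i$ computed from $m_t$. For large $t$, the algorithm chooses $c$ if $\|r_t\|>1$, and otherwise chooses a minimizer of $g_{i,t}(r_{i,t})$. By (3), $g_j(\rho_j)=\gamma<g_i(\rho_i+\varepsilon)$. So, for large $t$,

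$$g_{j,t}(\rho_j)<g_{i,t}(\rho_i+\varepsilon)\qquad\text{for all } i,j\ne c.$$

Suppose $i\ne c$ is chosen at such a time. Then $\|r_t\|\le1=\|\rho\|$, so $r_{j,t}\le\rho_j$ for some $j$. Therefore

$$g_{i,t}(r_{i,t})\le g_{j,t}(r_{j,t})\le g_{j,t}(\rho_j)<g_{i,t}(\rho_i+\varepsilon),$$

and hence $r_{i,t}<\rho_i+\varepsilon$. By Lemma 1,

$$N_{i,t}\le(\rho_i+\varepsilon)N_{c,t}+O(1)\qquad(i\ne c).$$

The total sample size diverges, so this forces $N_{c,t}\to\infty$. As $\varepsilon$ is arbitrary,

$$\limsup r_{i,t}\le\rho_i\qquad(i\ne c). \tag{4}$$

Design $c$ is chosen only if $N_{c,t}<N_{c,t}\|r_t\|$. The right side equals $\lambda_c(\sum_{i\ne c}N_{i,t}^2/\lambda_i^2)^{1/2}$, which is nondecreasing. Lemma 1 gives $N_{c,t}\le N_{c,t}\|r_t\|+O(1)$, and so

$$\liminf\|r_t\|\ge1. \tag{5}$$

By (4) and (5), the sequence $r_t$ is bounded, and each limit point $r$ satisfies $0\le r_i\le\rho_i$ and $\|r\|\ge\|\rho\|$. Only $r=\rho$ does so. Thus $N_{i,t}/N_{c,t}\to\alpha_i/\alpha_c$ for all $i$, which gives $N_t/t\to\alpha$. ∎

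### 3.2 Proof of Theorems 1 and 2

Let $\alpha$ stand for $\alpha^*$ or $\alpha^{**}$, according to the algorithm.

*Consistency and allocation.* Let $M_{i,n}$ be the average of $L_{i,1},\dots,L_{i,n}$, and put $M_{i,\infty}=\theta_i$. With probability one:

- $M_{i,n}\to\theta_i$ for every $i$, by the strong law;
- $M_{i,n}\ne M_{j,n'}$ whenever $i\ne j$ and $1\le n,n'\le\infty$.

The second property holds because the true means are distinct and each of the countably many other coincidences has probability zero. Fix a sample path with both properties.

Each $N_{i,t}$ increases to a limit $N_{i,\infty}\le\infty$. So $\bar\theta_t$ converges to the vector $m$ with entries $m_i=M_{i,N_{i,\infty}}$, and these entries are distinct. By Proposition 1, $N_t/t$ converges to $\alpha^*(m)$ or $\alpha^{**}(m)$, whose entries are positive. Hence every $N_{i,\infty}$ is infinite, and $m=\theta$. It follows that $\bar b_t=b$ for large $t$ and that $N_t/t\to\alpha$.

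*PFS and EOC.* Let $\Phi$ be the standard normal distribution function. Up to a null set, $\{J\ne b\}$ is the union of the $k-1$ events $\{X_i>X_b\}$. The most likely of these has probability $\Phi(-\sqrt{G(\mathbf n)})$, so

$$\Phi\big(-\sqrt{G(\mathbf n)}\big)\le\mathrm{PFS}(\mathbf n)\le(k-1)\,\Phi\big(-\sqrt{G(\mathbf n)}\big).$$

Also, $\mathrm{EOC}(\mathbf n)/\mathrm{PFS}(\mathbf n)$ lies between $\min_{i\ne b}\delta_i$ and $\max_i\delta_i$. Since $-\log\Phi(-x)\sim x^2/2$ as $x\to\infty$,

$$-\log\mathrm{PFS}(\mathbf n)\sim-\log\mathrm{EOC}(\mathbf n)\sim G(\mathbf n)/2\qquad\text{as } G(\mathbf n)\to\infty. \tag{6}$$

Both rates now follow from $G(N_t)/t=G(N_t/t)\to G(\alpha)$.

*Regret.* The allocation limit gives $R_t/t\to\sum_{i\ne b}\delta_i\alpha_i$ almost surely. Since $0\le R_t/t\le\max_i\delta_i$, bounded convergence gives the same limit for $\mathrm{CR}_t/t$. ∎

**Remark.** Under a flat prior, the posterior probability that $\bar b_t$ is not the best design equals $\mathrm{PFS}(N_t)$ computed with $\bar\theta_t$ in place of $\theta$. The same bounds and $\bar\theta_t\to\theta$ show that it has the same almost sure rate.

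### 3.3 The Modified Algorithms

Li and Gao (2021) also propose two variants for regret, OCBA-1-UM and OCBA-2-UM. For $i\ne b$, let

$$\mathscr K_{i,b}=\frac{\delta_i^2+\lambda_i^2}{2\lambda_b^2}+\log\frac{\lambda_b}{\lambda_i}-\frac12,\qquad h=\frac{\sum_{i\ne b}\delta_i/\mathscr K_{i,b}}{\sum_{i\ne b}\delta_i\alpha_i}.$$

Here $\alpha=\alpha^*$ for the first variant and $\alpha=\alpha^{**}$ for the second. The number $\mathscr K_{i,b}$ is a Kullback–Leibler divergence between distinct normal laws, so it is positive.

The variants keep auxiliary counts $\tilde N_{i,t}$, initially $n_0$. Let $h_t$ be $h$ computed with $\bar\theta_t$, $\bar b_t$ and $\tilde N_t/\sum_i\tilde N_{i,t}$ in place of $\theta$, $b$ and $\alpha$. (Their formula for $h_t$ omits the factor 2 in $\mathscr K_{i,b}$. We use the form in their Definition 2.)

With probability $p_t=\min\{1,h_t/t\}$, where $p_0=1$, the algorithm *explores*. It applies the OCBA rule to $\bar\theta_t$ and $\tilde N_t$, samples the chosen design, and increments both of that design's counts. Otherwise it samples $\bar b_t$ and leaves $\tilde N_t$ unchanged.

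The next result is the sample-path form of their Theorems 3 and 4. It also identifies the constant $\tau$, which is not defined there.

**Theorem 3.** Let $\tau=\max_{i\ne b}\lambda_i^2/(\delta_i^2\alpha_i)$. Under either variant, almost surely:

- $\bar b_t=b$ for all large $t$, and $N_{i,t}\sim h\alpha_i\log t$ for $i\ne b$;
- $-\log\mathrm{PFS}_t\sim-\log\mathrm{EOC}_t\sim\frac{h}{2\tau}\log t$;
- $R_t\sim\sum_{i\ne b}(\delta_i/\mathscr K_{i,b})\log t$.

*Proof.* We use the conditional Borel–Cantelli lemma (Dubins and Freedman 1965). It states that if adapted events have conditional probabilities $p_s$ given the past, then almost surely on $\{\sum_s p_s=\infty\}$ the number of occurrences before time $t$ is asymptotic to $\sum_{s<t}p_s$.

As in Section 3.2, $\bar\theta_t$ converges to a vector $m$ with distinct entries. The numerator of $h_t$ then has a positive limit and its denominator is bounded, so $\sum_t p_t=\infty$. Hence the number $S_t$ of exploring iterations satisfies $S_t\sim\sum_{s<t}p_s\to\infty$.

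Proposition 1, applied along the exploring iterations, shows that $\tilde N_t/S_t$ converges to $\alpha^*(m)$ or $\alpha^{**}(m)$. Every design is therefore sampled infinitely often, and $m=\theta$. Thus $h_t\to h$ and $S_t\sim h\log t$.

Since $\bar b_t=b$ eventually, $N_{i,t}-\tilde N_{i,t}$ is eventually constant for $i\ne b$. So $N_{i,t}\sim h\alpha_i\log t$ and $N_{b,t}\sim t$. This gives the limit for $R_t$. It also gives $G(N_t)\sim(h/\tau)\log t$, and (6) completes the proof. ∎

## 4 COUNTEREXAMPLES

This section shows that the sample-path criteria cannot in general be replaced by unconditional ones. Related failures are known. Wu and Zhou (2018) proved that the unconditional PFS of OCBA with estimated variances and a fixed initial sample size decays subexponentially. Li and Wan (2026) proved the same for every consistent procedure that attains $\alpha^{**}$, with known variances, when two inferior means are tied. Our examples have known variances and distinct means.

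The tool is the standard change of measure; compare Kaufmann et al. (2016, Lemma 1) and Li and Wan (2026, Lemma 1).

**Lemma 2.** Consider any of the four algorithms. Let $\mathbb P'$ be the law obtained by replacing $\theta_b$ with $\theta_b-x$. Suppose that $N_{b,t}/a_t\to\nu>0$ almost surely under $\mathbb P'$, for a deterministic sequence $a_t\to\infty$, and put $\kappa=\nu x^2/(2\lambda_b^2)$. Let $A_t$ be events determined by the first $t$ iterations, with $\mathbb P'(A_t)\to1$. Then, for each $\varepsilon>0$, $\mathbb P(A_t)\ge e^{-(\kappa+\varepsilon)a_t}$ for all large $t$.

*Proof.* The log-likelihood ratio $\Lambda_t$ of $\mathbb P'$ to $\mathbb P$ is the sum of the first $N_{b,t}$ terms of an i.i.d. sequence with $\mathbb P'$-mean $x^2/(2\lambda_b^2)$. So $\Lambda_t/a_t\to\kappa$ almost surely under $\mathbb P'$. Now

$$\mathbb P(A_t)=\mathbb E'[e^{-\Lambda_t};A_t]\ge e^{-(\kappa+\varepsilon/2)a_t}\,\mathbb P'\big(A_t,\ \Lambda_t\le(\kappa+\varepsilon/2)a_t\big),$$

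and the last probability tends to one. ∎

**Example 1 (unconditional PFS and EOC).** Take unit variances and $\theta=(1,\,0.1,\,0)$, and run OCBA-1 or OCBA-2.

Both (1) and (2) give $\alpha_3\le\alpha_2\le\alpha_1\le\alpha_2+\alpha_3$. Hence $\alpha_1\ge\alpha_2\ge1/4$. The minimum in $G(\alpha)$ is attained at $i=2$: under (2) the terms are equal, and under (1) $\delta_i^2\alpha_i$ is constant while $\delta_2<\delta_3$. Therefore $\beta^*$ and $\beta^{**}$ are at least $0.81/8>0.1$.

Now take $x=1.9$, so that the new means are $(-0.9,\,0.1,\,0)$, and let $\alpha'$ be the corresponding limiting allocation. Under (1), $\alpha_1'=0.01\,\alpha_3'$. Under (2), $\alpha_1'\le\alpha_2'$, and so

$$\frac{\alpha_1'}{2}\le\frac1{1/\alpha_1'+1/\alpha_2'}=\frac{0.01}{1/\alpha_3'+1/\alpha_2'}\le\frac{0.01}{2}.$$

In both cases $\alpha_1'\le0.01$. By Theorems 1 and 2, Lemma 2 applies with $a_t=t$, $A_t=\{\bar b_t=2\}$ and $\kappa\le0.01\cdot1.9^2/2<0.02$. Thus, for large $t$,

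$$\mathbb P(\bar b_t\ne b)\ge e^{-0.02t},\qquad \mathbb E[\delta_{\bar b_t}]\ge0.9\,e^{-0.02t}.$$

Neither quantity can decay with exponent $\beta^*/2$ or $\beta^{**}/2$, since these exceed $0.05$.

**Example 2 (expected regret of the variants).** Take $\theta=(1,0)$, $\lambda_1=2$ and $\lambda_2=1$, and run either variant. Take $x=10$.

Under $\mathbb P'$ the best design is 2, and $\mathscr K_{1,2}=42-\log2>40$. Theorem 3 gives $N_{1,t}/\log t\to1/\mathscr K_{1,2}$. Also $\mathbb P'(I_t=2)\to1$, because $\bar b_t\to2$ and $p_t\to0$ almost surely.

Lemma 2 applies with $a_t=\log t$ and $\kappa<100/(8\cdot40)<1/3$. Hence $\mathbb P(I_t=2)\ge t^{-1/3}$ for large $t$. Summing gives $\mathrm{CR}_t\ge t^{2/3}$ for large $t$, although $R_t$ is almost surely of order $\log t$.

## 5 CONCLUSIONS

For normal outputs with known variances and distinct means, the convergence of both OCBA algorithms follows from one fact: a design is not sampled once its share is noticeably above the target. For OCBA-2, the shares that matter are the ratios to the leading design, and the algorithm's own test provides the comparison. The argument applies to any limit of the sample means that has a unique maximum, so no separate proof of exploration is needed.

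The resulting PFS and EOC rates describe the realized allocation. We leave open the exact decay rate of the unconditional error probability, which Example 1 shows can be strictly slower.

## REFERENCES

Bandyopadhyay, A., S. Juneja, and S. Agrawal. 2024. "Optimal Top-Two Method for Best Arm Identification and Fluid Analysis". arXiv:2403.09123.

Chen, C.-H., and L. H. Lee. 2011. *Stochastic Simulation Optimization: An Optimal Computing Budget Allocation*. Singapore: World Scientific.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10:251–270.

Chen, Y., and I. O. Ryzhov. 2019. "Complete Expected Improvement Converges to an Optimal Budget Allocation". *Advances in Applied Probability* 51(1):209–235.

Chen, Y., and I. O. Ryzhov. 2023. "Balancing Optimal Large Deviations in Sequential Selection". *Management Science* 69(6):3457–3473.

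Chick, S. E., and K. Inoue. 2001. "New Two-Stage and Sequential Procedures for Selecting the Best Simulated System". *Operations Research* 49(5):732–743.

Du, J., I. O. Ryzhov, and S. Gao. 2025. "Optimal Simulation Allocations Under General Multi-Parameter Uncertainty". arXiv:2509.02138.

Dubins, L. E., and D. A. Freedman. 1965. "A Sharper Form of the Borel–Cantelli Lemma and the Strong Law". *Annals of Mathematical Statistics* 36(3):800–807.

Gao, S., W. Chen, and L. Shi. 2017. "A New Budget Allocation Framework for the Expected Opportunity Cost". *Operations Research* 65(3):787–803.

Garivier, A., and E. Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence". In *Proceedings of the 29th Conference on Learning Theory*, 998–1027.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–586.

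Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Kim, S.-H., and B. L. Nelson. 2001. "A Fully Sequential Procedure for Indifference-Zone Selection in Simulation". *ACM Transactions on Modeling and Computer Simulation* 11(3):251–273.

Li, Y., and S. Gao. 2021. "On the Convergence of Optimal Computing Budget Allocation Algorithms". In *Proceedings of the 2021 Winter Simulation Conference*.

Li, Y., and S. Gao. 2022. "Convergence Rate Analysis for Optimal Computing Budget Allocation Algorithms". arXiv:2211.14722.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Qin, C., D. Klabjan, and D. Russo. 2017. "Improving the Expected Improvement Algorithm". arXiv:1705.10033.

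Qin, C., and W. You. 2023. "Dual-Directed Algorithm Design for Efficient Pure Exploration". arXiv:2310.19319.

Russo, D. 2020. "Simple Bayesian Algorithms for Best-Arm Identification". *Operations Research* 68(6):1625–1647.

Wu, D., and E. Zhou. 2018. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". arXiv:1811.12183.

You, W., C. Qin, Z. Wang, and S. Yang. 2023. "Information-Directed Selection for Top-Two Algorithms". In *Proceedings of the 36th Conference on Learning Theory*. arXiv:2205.12086.
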